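# A note on the least error of the kernel distribution function estimator at a discontinuous distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel distribution function estimator with positive bandwidth is inconsistent when the true distribution has a jump. We study the least limiting uniform error $b_L(p)$ compatible with a jump of size at least $p$, when the kernel $L$ is a distribution function other than the point mass $\Delta$ at zero. We prove that $b_L(p)\ge p^2\|L-\Delta\|$, and that for every $p$ some kernel gives equality. For a fixed kernel the behaviour as $p\to0$ is arithmetic. The order $p^2$ is reached only by centred lattice kernels of finite variance. If $L$ has $d$ rationally independent atoms, the error is at least of order $p^{1+1/d}$, and this exponent is attained. For every centred, finitely supported kernel whose atoms generate $\mathbb Z+\theta\mathbb Z$, with $\theta$ irrational, we find the exact order of $b_L(p)$ in terms of the continued fraction of $\theta$.

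*Keywords:* Concentration function; Continued fraction; Discontinuous distribution; Kernel estimator; Uniform in bandwidth lower bound

## 1. Introduction

The conditions under which a smoothed empirical distribution function converges uniformly are well understood. Given a sample $X_1,\dots,X_n$ from $F$, a distribution function $L$ and a bandwidth $h>0$, the estimator of Nadaraya (1964) is

$$F_{nh}(x)=\frac1n\sum_{i=1}^n L\Big(\frac{x-X_i}{h}\Big).$$

Yamato (1973) proved its uniform consistency for continuous $F$ as $h\to0$. Uniform in bandwidth results were obtained by Chacón and Rodríguez-Casal (2010) and Mason and Swanepoel (2013). Extending Proposition 2 of Giné and Nickl (2009), Chacón and Rodríguez-Casal also showed that continuity cannot be dropped: whatever $L$ may be, consistency at a discontinuous $F$ forces the estimator to be eventually the empirical distribution function $F_n$.

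That theorem does not say how large the error must be. For continuous $L$, a jump of size $p$ obviously costs at least $p/2$. But the theorem also covers kernels with atoms, such as those used for rounded or ordinal data. With these kernels, the mass removed from a jump can be replaced by mass brought in from other jumps. This note asks how complete the compensation can be.

Section 2.1 gives the exact answer when the kernel may depend on $p$. Section 2.2 treats a fixed kernel and contains our main contribution, Theorem 4. It shows that even for a centred kernel with only two atoms, at $1$ and $-\theta$, the least error determines the irrationality exponent of $\theta$. The closest results we know are probabilistic ones, discussed in Remarks 1 and 3. Section 3 contains the proofs.

## 2. Main results

### 2.1. An exact lower bound

Let $\|\cdot\|$ be the supremum norm and $\Delta$ the distribution function of the point mass at zero. Throughout, $L\neq\Delta$ and $Z$ has distribution $L$, so that

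$$\|L-\Delta\|=\max\{\mathbb P(Z<0),\mathbb P(Z>0)\}>0 .$$

For $0<p\le1$ define

$$b_L(p)=\inf\big\{\|F*L-F\| : F\text{ has a jump of size at least }p\big\}.$$

Rescaling $F$ shows that $b_L$ does not change when $Z$ is replaced by $hZ$, $h>0$. It therefore governs all positive bandwidths at once, including data-dependent ones.

**Proposition 1.** *Let $F$ have a jump of size at least $p$. For all $n$ and $\varepsilon>0$, outside an event of probability at most $2e^{-2n\varepsilon^2}$,*

$$\inf_{h>0}\|F_{nh}-F\|\ge b_L(p)-\varepsilon .$$

*No number larger than $b_L(p)$ has this property for all such $F$.*

Let $Q_F(r)=\sup_x\mathbb P(x\le X_1\le x+r)$ be the concentration function of $F$.

**Theorem 1.** *For all $F$, $L$ and $r\ge0$,*

$$\|F*L-F\|\ge Q_F(r)^2\max\{\mathbb P(Z<-2r),\mathbb P(Z>2r)\}.\tag{1}$$

*Moreover,*

$$p^2\|L-\Delta\|\le b_L(p)\le p\|L-\Delta\|.\tag{2}$$

*For every $p\in(0,1]$ there are a kernel $L$ concentrated on $\{-1,1\}$ and a finitely supported $F$ with a jump of size $p$ such that $\|F*L-F\|=p^2\|L-\Delta\|$.*

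**Remark 1.** For the uniform kernel on $\{-1,1\}$, the lower bound in (2) is a discrete Landau inequality between first and second differences; see Röllin and Ross (2015) for the use of such inequalities in probability. For general $L$, a bound of order $p^2$ with a smaller constant can be deduced from gradient estimates for Lévy semigroups, such as that of Dong et al. (2016). Theorem 1 gives the exact value, by a symmetry argument with two copies of the observation.

### 2.2. The least error for a fixed kernel

From now on $L$ is fixed and $p\to0$. Positive constants $c,C$, and those implied by $\asymp$, depend only on $L$ and on a choice of basis made below.

**Theorem 2.** *Let $L\ne\Delta$ be any distribution function.*

(i) *If $L$ has mean zero and finite variance $\sigma^2$, and is concentrated on $\lambda\mathbb Z$ with $\lambda>0$ maximal, then $b_L(p)/p^2\to\sigma^2/(2\lambda^2)$. For every other $L$, $b_L(p)/p^2\to\infty$.*

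(ii) *Suppose $\mathbb E|Z|<\infty$. If $L$ is purely atomic and $\mathbb EZ=0$, then $b_L(p)=o(p)$. Otherwise $b_L(p)\asymp p$.*

(iii) *If $L$ has $d$ atoms that are linearly independent over $\mathbb Q$, then $b_L(p)\ge c\,p^{1+1/d}$.*

Suppose now that $L$ has finite support. Its atoms generate a group $\Gamma=\theta_1\mathbb Z\oplus\dots\oplus\theta_d\mathbb Z$, and $Z=\sum K_i\theta_i$ with integer-valued $K_i$. We call $d$ the *rank* of $L$, and say that $L$ is *balanced* if $\mathbb EK_i=0$ for all $i$. Symmetric kernels are balanced, and balanced kernels are centred. The next result shows that each exponent in (iii) is optimal.

**Theorem 3.** *Let $L$ be finitely supported, balanced and of rank $d$. Suppose that $|\sum k_i\theta_i|\ge c|k|^{1-d}$ for all nonzero $k\in\mathbb Z^d$. Then $b_L(p)\asymp p^{1+1/d}$.*

The hypothesis holds for $\theta_i=2^{(i-1)/d}$, because a nonzero algebraic integer has norm at least one in absolute value.

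In rank two we can dispense with both balance and the Diophantine hypothesis. After rescaling, $\Gamma=\mathbb Z+\theta\mathbb Z$ with $\theta$ irrational. Kernels that are not centred are covered by Theorem 2(ii).

**Theorem 4.** *Let $L$ be centred and finitely supported, with $\Gamma=\mathbb Z+\theta\mathbb Z$ and $\theta$ irrational. Let $q<q'$ denote the denominators of consecutive convergents of $\theta$.*

(i) *If $L$ is balanced and $q\le p^{-1/4}<q'$, then*

$$b_L(p)\asymp\min\big\{p^{4/3}q^{-2/3},\ (pq')^2\big\}.$$

(ii) *If $L$ is not balanced and $q\le p^{-1/3}<q'$, then*

$$b_L(p)\asymp\min\Big\{\frac{p}{q\log(2/(pq^3))},\ (pq')^2\Big\}.$$

The uniform kernel on $\{\pm1,\pm\theta\}$ falls under (i). The centred kernel on $\{1,-\theta\}$, $\theta>0$, falls under (ii). Recall that the irrationality exponent of $\theta$ is $\tau=1+\limsup(\log q'/\log q)\in[2,\infty]$.

**Corollary 1.** *Under the assumptions of Theorem 4, the lower and upper limits of $\log b_L(p)/\log p$ are*

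$$\frac{4\tau-2}{3\tau-2}\ \text{ and }\ \frac32\quad\text{if $L$ is balanced},\qquad \frac{2\tau}{2\tau-1}\ \text{ and }\ \frac43\quad\text{otherwise}.$$

*For $\tau=\infty$ the lower limits are $4/3$ and $1$, respectively.*

**Remark 2.** Every $\tau\in[2,\infty]$ occurs, so every number in $[1,3/2]$ is the lower limit for some kernel with at most four atoms. By Theorem 2, the only other possible lower limit for a finitely supported kernel is $2$. For centred kernels of rank at least three, we have not determined the exact order outside the setting of Theorem 3.

**Remark 3.** Dimension and Diophantine properties are known to control the concentration of sums of independent variables (Halász, 1977; Friedland and Sodin, 2007), and our lower bounds use an elementary form of this principle. Bobkov (2018) relates Diophantine type to the rate in the central limit theorem for laws such as the one on $\{\pm1,\pm\theta\}$. Those results concern a prescribed sum. Here the infimum runs over all distributions with a jump, so nearly invariant distributions have to be constructed as well.

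## 3. Proofs

We identify distribution functions with measures, and atomic measures with their mass functions. For a finite signed measure $\mu$, let $|\mu|$ be its variation and $\|\mu\|_1=|\mu|(\mathbb R)$. Put $A\mu=\mu*L-\mu$ and

$$B(\mu)=\sup_x|A\mu(-\infty,x]|.$$

Then $B$ is a seminorm and $B(F)=\|F*L-F\|$. For a bounded function $g$ we likewise write $Ag(x)=\mathbb Eg(x-Z)-g(x)$.

The uniform law on $[-M,M]$ has $B\to0$ as $M\to\infty$. Adding a multiple of it to $\mu$ shows that

$$b_L(p)\le B(\mu)\quad\text{whenever }\mu\ge0,\ \mu(\mathbb R)\le1,\ \mu\{0\}\ge p.\tag{3}$$

**Proof of Proposition 1.** By inequality (5) of Chacón and Rodríguez-Casal (2010), $\|F_{nh}-\mathbb EF_{nh}\|\le\|F_n-F\|$ for all $h$. Hence $\inf_h\|F_{nh}-F\|$ is within $\|F_n-F\|$ of $\inf_h\|\mathbb EF_{nh}-F\|$. The infimum of the latter quantity over the admissible $F$ is $b_L(p)$. Both assertions follow from $\mathbb P(\|F_n-F\|>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart, 1990). □

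**Proof of Theorem 1.** Let $X,X'\sim F$ and $Z$ be independent, and let $Y=X+X'$. Put

$$\beta(x)=\mathbb P(X+Z<x)-\mathbb P(X<x),$$

so that $|\beta|\le B(F)$. Let $s(x)=1$ for $x\ge0$ and $s(x)=-1$ for $x<0$. Then

$$B(F)\ge\mathbb E[s(X')\beta(-X')]=\mathbb E\big[s(X')\{\mathbb I(Y+Z<0)-\mathbb I(Y<0)\}\big].$$

The expression in braces is symmetric in $X$ and $X'$. We may therefore replace $s(X')$ by $\{s(X)+s(X')\}/2$, which vanishes when the signs differ. This gives

$$B(F)\ge\mathbb P(X\ge0,X'\ge0,Y+Z<0)+\mathbb P(X<0,X'<0,Y+Z\ge0).\tag{4}$$

The right side is at least $\mathbb P(0\le X\le r)^2\,\mathbb P(Z<-2r)$. Translating $X$, and reflecting both $X$ and $Z$, proves (1). The bounds (2) follow from (1) with $r=0$ and from (3) with $\mu=p\delta_0$.

For equality, take $F=\Delta$ if $p=1$. Otherwise let $k=\lfloor1/p\rfloor$, and for $\rho\in[1-p,1]$ define

$$\alpha_0=\gamma_0=p,\qquad \alpha_{j+1}=\rho\alpha_j-p^2,\qquad \gamma_{j+1}=(\gamma_j-p^2)/\rho .$$

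At $\rho=1$ we have $\alpha_k\ge0>\gamma_{k+1}$. At $\rho=1-p$ we have $\gamma_{k+1}=p$. By continuity we can fix $\rho$ with $\min\{\alpha_k,-\gamma_{k+1}\}=0$. Backward induction gives $\alpha_j\ge0$ for $j\le k$, and forward induction then gives $\alpha_j\le p-jp^2\le\gamma_j$ for $j\le k$. In particular $0\le\alpha_k<p^2$ and $0\le\gamma_k=p^2+\rho\gamma_{k+1}\le p^2$.

Let $F$ have mass $\alpha_j$ at $j$ for $0\le j\le k$, and mass $\gamma_j$ at $-j$ for $1\le j\le k$. The recursions and $\alpha_k\gamma_{k+1}=0$ yield

$$\alpha_j\gamma_j-\alpha_{j+1}\gamma_{j+1}=p^2(\alpha_j+\gamma_{j+1}),\qquad \alpha_k\gamma_k=p^2\alpha_k .$$

Summing the first identity over $0\le j<k$ and adding the second shows that $F$ has total mass one.

Let $\mathbb P(Z=-1)=1/(1+\rho)$ and $\mathbb P(Z=1)=\rho/(1+\rho)$. For integer $x$,

$$|\beta(x)|=\frac{|F\{x\}-\rho F\{x-1\}|}{1+\rho}\le\frac{p^2}{1+\rho}=p^2\|L-\Delta\|,$$

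and (2) forces equality in the supremum. □

The remaining lower bounds use the compound Poisson laws $\pi_t=e^{-t}\sum_j t^jL^{*j}/j!$. For bounded $g$,

$$g*\pi_t-g=\int_0^t(Ag)*\pi_s\,ds.\tag{5}$$

We apply this to $g(x)=\mathbb P(X\in x+I)$, where $X\sim F$ and either $I=\{0\}$ or $I=[0,r)$ with $0<r\le1$. In both cases $\|Ag\|\le2B(F)$.

**Lemma 1.** *Let $g$ be as above. Let $S$ be a discrete random variable with atoms of mass at most $m$, such that $\sup_x\mathbb Eg(x-S)\ge\frac34\|g\|$. Suppose that $\mathbb P(S\in V)\ge\frac34$ for a set $V$ of diameter at most $D$, where $D\ge1$, and that the sets $I-y$, $y\in V$, are disjoint. Then $\|g\|\le CmD\sqrt{B(F)}$.*

*Proof.* By disjointness, $\mathbb Eg(x-S)\le\|g\|/4+mQ_F(D+1)$. By (1), $Q_F(r_0)\le C\sqrt{B(F)}$ for some $r_0>0$ depending only on $L$. Subadditivity gives $Q_F(D+1)\le CD\sqrt{B(F)}$. □

For the upper bounds we need two tools. First, let $m:\mathbb Z\to[0,H]$ be summable with $|m(j+1)-m(j)|\le D$, and let $G$ be its distribution function. For integers $j,w$ we have $|G(j-w)-G(j)+wm(j)|\le Dw(w-1)/2$. So for an integer-valued $W$ of finite variance,

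$$\sup_x|\mathbb EG(x-W)-G(x)|\le H|\mathbb EW|+\tfrac12D\,\mathbb E[W(W-1)].\tag{6}$$

The second tool creates atoms by locally collecting the mass of a nearly flat density.

**Lemma 2.** *Let $\mathbb EZ=0$ and $0<\delta\le1\le N$. Let $\eta\ge0$ be a measure on a $\delta$-separated subset of $[-N,N]$, with atoms of mass at most one and $\eta\{0\}=1$. If $p\le\delta/(8N)$, then*

$$b_L(p)\le p\sup_x|A\eta|(x-\delta,x]+2\,\mathbb E\min\{(pZ/\delta)^2,\ p|Z|/\delta\}.$$

*Proof.* Let $U$ be uniform on $[0,\delta]$, let $M=\delta/(2p)\ge4N$, and let $T$ be the measure with density $(1-|x|/M)_+$. The density of $\eta*U$ is at most $1/\delta$ and vanishes outside $[-M/2,M/2]$. Hence

$$F=p(\eta-\eta*U)+(2p/\delta)T$$

is a probability measure with mass $p$ at zero. Since $A$ commutes with convolution, $B(\eta-\eta*U)\le\sup_x|A\eta|(x-\delta,x]$. Taylor's formula and $\mathbb EZ=0$ give $B(T)\le\mathbb E\min\{Z^2/(2M),|Z|\}$. □

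**Proof of Theorem 2.** We begin with (ii). Let $F$ have its largest atom, of mass $p_*\ge p$, at zero. If the continuous part of $L$ has mass $\gamma$, then $(F*L)\{0\}\le(1-\gamma)p_*$. So, with no moment assumption,

$$B(F)\ge\gamma p_*/2.\tag{7}$$

Next suppose that $\mathbb EZ\ne0$. Put $G(x)=\int F(x-y)e^{-|y|/\ell}dy$, so that $\|AG\|\le2\ell B(F)$. The derivative $G'(x)=\mathbb Ee^{-|x-X|/\ell}$ attains a maximum $w\ge p$ at some $x_0$, and $we^{-|y|/\ell}\le G'(x_0+y)\le w$. Consequently

$$|AG(x_0)|\ge w\big(|\mathbb EZ|-\mathbb E[|Z|\min\{1,|Z|/\ell\}]\big).$$

For large $\ell$, depending only on $L$, this is at least $p|\mathbb EZ|/2$. With (2) and (7), this proves the last assertion of (ii).

Now let $L$ be purely atomic and centred, and let $\varepsilon>0$. Choose a finite set of atoms with total mass at least $1-\varepsilon$. Let $n(x)$ be the word length of $x$ with respect to these atoms and their negatives, with $n(x)=\infty$ outside the group they generate. The function $\eta(x)=(1-\varepsilon n(x))_+$ has finite support, and $|A\eta(x)|\le2\varepsilon$ for all $x$. Since $|A\eta|$ is a finite measure, $\sup_x|A\eta|(x-\delta,x]\le3\varepsilon$ for small $\delta$. Lemma 2 and dominated convergence give $\limsup b_L(p)/p\le3\varepsilon$. This proves (ii).

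For (i), suppose that $K=\liminf b_L(p)/p^2<\infty$. Then there are distributions $G_m$, with largest atom $p_m$ at zero, such that

$$B(G_m)/p_m\to0,\qquad \limsup_m B(G_m)/p_m^2\le K.$$

By (7), $L$ is purely atomic. It has atoms of both signs: if, say, $Z\ge0$, then evaluation at zero gives $B(G_m)\ge p_m\mathbb P(Z>0)$.

We have $\mathbb EG_m\{x-Z\}\ge G_m\{x\}-2B(G_m)$, and no atom of $G_m$ exceeds $p_m$. So if $G_m\{x\}/p_m\to1$, the same holds at $x-z$ for each atom $z$ of $L$. It therefore holds on the additive semigroup generated by the negatives of the atoms. A subsemigroup of $\mathbb R$ with elements of both signs is either dense or of the form $\lambda\mathbb Z$. Density would give $Q_{G_m}(r)/p_m\to\infty$ for all $r>0$, contradicting (1).

We may thus rescale so that $\lambda=1$, and then $G_m\{j\}/p_m\to1$ for all integers $j$. Given $Z=z$, exactly $z(z-1)/2$ pairs of integers contribute to (4). Fatou's lemma gives $K\ge\mathbb E[Z(Z-1)]/2$, so the variance is finite. By (ii) the mean is zero, and hence $K\ge\sigma^2/2$. Conversely, for such a kernel apply (6) to $m(j)=k^{-1}(1-|j|/k)_+$ with $k=\lfloor1/p\rfloor$. This gives $b_L(p)\le\sigma^2/(2k^2)$, and (i) follows.

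For (iii), let $F$ have a jump of size at least $p$. Write $B=B(F)$ and $t=p/(8B)$. We may assume $t\ge1$, since otherwise $B>p/8$. With $I=\{0\}$, (5) gives $\|g*\pi_t\|\ge\|g\|-p/4\ge\frac34\|g\|$.

Let $z_1,\dots,z_d$ be the independent atoms, and let $S=\sum z_iN_i$, where the $N_i$ are independent Poisson variables with means $tL\{z_i\}$. The law of $S$ is a convolution factor of $\pi_t$, so $\sup_x\mathbb Eg(x-S)\ge\frac34\|g\|$. Linear independence bounds the atoms of $S$ by $Ct^{-d/2}$, and Chebyshev's inequality allows $D=C\sqrt t$ in Lemma 1. Thus $p^2t^{d-1}\le CB$, that is, $B^d\ge cp^{d+1}$. □

In the remaining proofs $p$ is small. Let $\psi(t)=\cos^2(\pi t/2)\mathbb I(|t|\le1)$. This function has a Lipschitz derivative and satisfies $\sum_{j\in\mathbb Z}\psi(t+j)=1$.

**Proof of Theorem 3.** Only the upper bound is needed. Let $R=p^{-1/(2d)}$ and $\eta(\sum k_i\theta_i)=\prod\psi(k_i/R)$. Since $L$ is balanced, Taylor's formula gives $|A\eta(x)|\le CR^{-2}$. By hypothesis, the supports of $\eta$ and $A\eta$ lie in a $\delta$-separated subset of $[-CR,CR]$, with $\delta=cR^{1-d}$. As $\delta/R\asymp\sqrt p$, Lemma 2 applies. It gives

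$$b_L(p)\le C(pR^{-2}+p^2R^{2d-2})\le Cp^{1+1/d}.\qquad\square$$

**Proof of Theorem 4.** For $x=k_1+k_2\theta\in\Gamma$ write $\kappa(x)=k_2$. Put $v=\mathbb E\kappa(Z)$, so that $L$ is balanced exactly when $v=0$. Set $\nu=2$ in that case and $\nu=1$ otherwise. Thus $q\le p^{-1/(2+\nu)}<q'$.

Let $a/q$ be the convergent with denominator $q$, and put $u=q\theta-a$ and $r=|u|$. We use the following standard facts (Khinchin, 1964): $a$ and $q$ are coprime, $1/(2q')<r<1/q'$, and $|x|\ge r$ for all nonzero $x\in\Gamma$ with $|\kappa(x)|<q'$. In particular,

$$\{x\in\Gamma:|\kappa(x)|<q'/2\}\ \text{ is $r$-separated.}\tag{8}$$

Write $D_y=\delta_y-\delta_0$. For $s>0$ and $y\in\Gamma$,

$$\max_x\pi_s\{x\}\le C/s,\qquad \|D_y*\pi_s\|_1\le C(|y|+|\kappa(y)|)/\sqrt s.\tag{9}$$

Indeed, $\pi_s$ is the law of $\sum_z zN_z$, with independent Poisson variables $N_z$ of means $sL\{z\}$. Each $N_z$ is unimodal with largest atom at most $C/\sqrt s$. Using two rationally independent atoms gives the first bound. Unimodality gives the second when $\pm y$ is an atom of $L$, and a general $y$ is a sum of at most $C(|y|+|\kappa(y)|)$ such terms.

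In Steps 1 and 2, $F$ has a jump of size at least $p$, $B=B(F)$ and $I=[0,r)$. Then $\|g\|\ge p$, and $Ag(x)=\beta(x+r)-\beta(x)$ is a translate of $\pm\beta*D_u$.

*Step 1: lower bound in (i).* By (5) and (9), $\|g*\pi_t-g\|\le CBq\sqrt t$. Take

$$\sqrt t=c\min\{p/(Bq),\,q'\}$$

with $c$ small, so that this bound is at most $p/4$. Since $v=0$, Chebyshev's inequality shows that $\pi_t$ gives mass at least $3/4$ to $V=\{x\in\Gamma:|x|,|\kappa(x)|\le C\sqrt t\}$. For small $c$ this set is $r$-separated, by (8).

If $t\ge1$, Lemma 1 with $m=C/t$ gives $p\sqrt t\le C\sqrt B$. If $t<1$, the same inequality follows from (2). According to which term attains the minimum, we get $B\ge cp^{4/3}q^{-2/3}$ or $B\ge c(pq')^2$.

*Step 2: lower bound in (ii).* We first express most of $D_u$ through $L-\Delta$. For $y\in\Gamma$ with $\kappa(y)=1$ and $|y|\le2$, put

$$\xi_y=D_y-yD_1-(L-\Delta)/v .$$

There are finitely many such $y$. Each $\xi_y$ is finitely supported and annihilates the functions $1$, $x$ and $\kappa(x)$. Its generating Laurent polynomial thus vanishes to second order at $(1,1)$. So $\xi_y$ is a finite linear combination of translates of $D_1*D_1$, $D_1*D_\theta$ and $D_\theta*D_\theta$. Writing $\pi_s=\pi_{s/2}*\pi_{s/2}$ and using (9), we obtain $\|\xi_y*\pi_s\|_1\le C/s$.

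Choose $x_0=0,x_1,\dots,x_q=u$ in $\Gamma\cap[-1,1]$ with $\kappa(x_i)=i$, and let $y_i=x_{i+1}-x_i$. Then

$$D_u=\sum_{i<q}\delta_{x_i}*\{(L-\Delta)/v+y_iD_1+\xi_{y_i}\}.$$

Summation by parts gives

$$\sum_{i<q}y_i\delta_{x_i}=u\delta_u-\sum_{i<q}x_{i+1}\,\delta_{x_i}*D_{y_i}.$$

Therefore $D_u=\gamma*(L-\Delta)+\xi$, where $\|\gamma\|_1\le Cq$ and $\|\xi*\pi_s\|_1\le C(r/\sqrt s+q/s)$. Also $\int_q^t(L-\Delta)*\pi_s\,ds=\pi_t-\pi_q$. Insert this decomposition in (5) for $s\ge q$, and use $\|Ag\|\le2B$ for $s\le q$. Since $r\sqrt{q'}\le1$, we get

$$\|g*\pi_t-g\|\le CBq\{1+\log_+(t/q)\},\qquad 0\le t\le q'.\tag{10}$$

Put $\Lambda=\log(2/(pq^3))$ and $t=\min\{cq',(pq)^{-1/2}\}$ with $c$ small. Then $t\ge1$ for small $p$. By (10), either $B\ge c'p/(q\Lambda)$ for a constant $c'>0$, and we are done, or $\|g*\pi_s-g\|\le p/4$ for all $s\le t$.

In the latter case let $S$ have law $(2/t)\int_{t/2}^t\pi_s\,ds$, so that $\sup_x\mathbb Eg(x-S)\ge\frac34\|g\|$. If two independent variables of law $\pi_{s/2}$ add up to $x$, the $\kappa$-coordinate of one of them is at distance at least $|\kappa(x)-sv|/2$ from its mean. Chebyshev's inequality and (9) give

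$$\pi_s\{x\}\le\frac Cs\min\Big\{1,\frac{s}{(\kappa(x)-sv)^2}\Big\}.$$

As $v\neq0$, integration over $s$ bounds the atoms of $S$ by $Ct^{-3/2}$. With probability at least $3/4$, $S$ lies in $\{x\in\Gamma:|x|\le C\sqrt t,\ |\kappa(x)|\le Ct\}$, which is $r$-separated for small $c$. Lemma 1 gives $pt\le C\sqrt B$. Hence $B\ge c\min\{(pq')^2,p/q\}$, which suffices because $\Lambda\ge\log2$.

*Step 3: the upper bound $C(pq')^2$.* If $pq'^2>1/16$, this follows from (2). Otherwise let $\eta(x)=\psi(4x/q')\psi(4\kappa(x)/q')$ on $\Gamma$. Taylor's formula gives $|A\eta(x)|\le Cq'^{-\nu}$. By (8), the supports of $\eta$ and $A\eta$ are $r$-separated. Lemma 2, with $\delta=1/(2q')$ and $N=q'$, gives

$$b_L(p)\le C(pq'^{-\nu}+p^2q'^2)\le C(pq')^2 .$$

*Step 4: a measure adapted to the convergent.* Consider the homomorphism $y:\Gamma\to q^{-1}\mathbb Z$ given by

$$y(x)=x-\kappa(x)u/q=k_1+k_2a/q .$$

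We call its fibres *rows*. Along a row, $\kappa$ runs once through a residue class modulo $q$. Let $R\le q'/4$ be a positive multiple of $q$, let $M\ge R$ be an integer, and put

$$\eta_{R,M}(x)=\psi(y(x)/M)\,\psi(\kappa(x)/R),\qquad x\in\Gamma .$$

The row $y=j/q$ has mass exactly $m(j)=(R/q)\psi(j/(qM))$. So $\eta_{R,M}$ has total mass $RM$, and it has a unit atom at zero. We claim that

$$B(\eta_{R,M})\le C\big(R^{1-\nu}/q+R/M\big).\tag{11}$$

On the support of $A\eta_{R,M}$ we have $|\kappa(x)|<q'/2$, and so $|x-y(x)|<1/(2q)$. A left half-line therefore meets this support in an initial segment of complete rows and at most one partial row.

The partial row has at most $CR/q$ points, and $|A\eta_{R,M}|\le CR^{-\nu}$ at each of them by Taylor's formula. Since $y$ is a homomorphism, the sum over the complete rows is bounded by (6) with $W=qy(Z)$. Here $H=R/q$, $D\le CR/(q^2M)$, $|\mathbb EW|=|v|r$ and $|W|\le Cq$. That sum is thus at most $|v|/q+CR/M$ in absolute value. This proves (11).

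*Step 5: upper bound in (i).* Since $(pq)^{-1/3}\ge q$, there is a multiple $R$ of $q$ between $(pq)^{-1/3}$ and $2(pq)^{-1/3}$. If $R>q'/4$, then $(pq')^2\le Cp^{4/3}q^{-2/3}$, and Step 3 suffices. Otherwise take $M=\lfloor1/(pR)\rfloor$. We have $M\ge R$ because $pR^2\le4p^{1/3}$. Applying (3) to $p\,\eta_{R,M}$ gives

$$b_L(p)\le C\{p/(Rq)+p^2R^2\}\le Cp^{4/3}q^{-2/3}.$$

Together with Step 3, this proves (i).

*Step 6: upper bound in (ii).* Let $J\ge0$ be the largest integer with $4^J\le(pq^3)^{-1/4}$. Put $R_i=4^iq$ and $R=8R_J$. Then

$$J+1\asymp\Lambda,\qquad pR^2\le Cp^{1/3},\qquad p^2R^2\le C(p/q)(pq^3)^{1/2}\le Cp/(q\Lambda).\tag{12}$$

If $R>q'/4$, Step 3 again suffices, so assume $R\le q'/4$.

To gain the logarithm we truncate a harmonic function at $J+1$ scales. Let $\sigma^2=\mathbb EZ^2$ and $P(x,k)=k+vx^2/\sigma^2$. We regard functions of $(x,k)$ as functions on $\Gamma$ by setting $k=\kappa(x)$. Then $AP=-v+v=0$. Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$, and define

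$$\Phi_i(x,k)=P(x,k)\,\chi(x/\sqrt{R_i})\,\chi(k/R_i),\qquad \Phi=\sum_{i=0}^J\Phi_i .$$

Direct differentiation gives $|\partial_x\Phi_i|\le C\sqrt{R_i}$, while $\partial_k\Phi_i$ and all second derivatives of $\Phi_i$ are bounded by $C$. As $\mathbb EZ=0$, it follows that $|A\Phi_i|\le C$.

Consider the disjoint zones

$$E_i=\{(x,k):R_i<\max(x^2,|k|)<4R_i\}.$$

On the inner side of $E_i$ we have $\Phi_i=P$, and on its outer side $\Phi_i=0$. Hence $A\Phi_i$ vanishes except within a bounded distance of $E_i$. Each point is that close to only boundedly many zones, so $|A\Phi|\le C$. Also $\partial_k\Phi_i\ge0$ off $E_i$, so $\partial_k\Phi\ge-C$.

Now define a signed measure on $\Gamma$, of total mass zero, by

$$\zeta(x)=\{\Phi(x+u)-\Phi(x)\}/q .$$

It has three properties.

- We have $\zeta(0)=(J+1)(q+vu^2/\sigma^2)/q\ge(J+1)/2$.
- The value $\zeta(x)$ is an average of $\partial_k\Phi+(u/q)\partial_x\Phi$ along a segment, and $|u\,\partial_x\Phi|\le C\sqrt R/q'\le C$. So $\zeta\ge-C_0$ for a constant $C_0>0$.
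- The distribution function of $A\zeta$ equals $\pm1/q$ times the sum of $A\Phi$ over a half-open interval of length $r$. By (8), such an interval contains at most one point of the support of $A\Phi$. So $B(\zeta)\le C/q$.

Take $M=\lfloor1/(8C_0pR)\rfloor$, which is at least $R$ by (12). On the support of $\zeta$, both $|\kappa(x)|$ and $|y(x)|$ are at most $R/2$, so $\eta_{R,M}\ge1/4$ there. Consequently

$$\mu=\frac{2p}{J+1}\big(\zeta+4C_0\,\eta_{R,M}\big)$$

is nonnegative, has total mass at most one, and satisfies $\mu\{0\}\ge p$. By (3), (11) and (12),

$$b_L(p)\le C\{p/(q\Lambda)+p^2R^2\}\le Cp/(q\Lambda).$$

Together with Step 3, this proves (ii). □

**Proof of Corollary 1.** Put $x=\log q/\log(1/p)$, $x'=\log q'/\log(1/p)$ and $w=\log q'/\log q$.

In the balanced case, Theorem 4 gives

$$\frac{\log b_L(p)}{\log p}=\max\Big\{\frac43+\frac{2x}3,\ 2-2x'\Big\}+o(1),\qquad x\le\tfrac14<x'.$$

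For fixed $q$ and $q'$, the maximum is largest at $p=q^{-4}$, where it equals $3/2$. It is smallest where its two terms agree, at $p=1/(qq'^3)$, and there it equals $(2+4w)/(1+3w)$.

In the other case the ratio is $\max\{1+x,\,2-2x'\}+o(1)$, with $x\le\frac13<x'$. The largest value is $4/3$, at $p=q^{-3}$. The smallest is $1+1/(1+2w)$, at $p=1/(qq'^2)$.

Both minima decrease in $w$, and $\limsup w=\tau-1$. □
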